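\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ccal}{\mathcal{C}}

\begin{document}

\title{\bf On the Invariant Metrics of Stochastic and Positive Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Mont\'ufar, Rauh and Ay that characterizes the metrics invariant under homogeneous conditional embeddings. The coefficients of the metric are read off at one reference matrix and carried to the other matrices through a common refinement. No recursion in the matrix size, no determinant and no earlier characterization theorem is needed. The original statement is correct at stochastic matrices, but it is false on the full cone of positive matrices, for which it was formulated. Our argument covers the full cone, under the same hypotheses, and yields the correct statement there: the three constants become functions of the row sums.
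\end{abstract}

\section{Introduction}

Natural gradient methods~\cite{Amari,Kakade} require a Riemannian metric on a space of probability distributions or of stochastic matrices. One way to select it is to ask that equivalent descriptions of a random experiment have the same geometry. For probability simplices, Chentsov~\cite{Chentsov} showed that this leaves only the multiples of the Fisher metric. Campbell~\cite{Campbell} solved the corresponding problem for positive measures, and Lebanon~\cite{Lebanon} for positive matrices. Mont\'ufar, Rauh and Ay~\cite{MRA} replaced Lebanon's maps by conditional embeddings, which send stochastic matrices to stochastic matrices. Their main result~\cite[Theorem~11]{MRA} describes the metrics that are invariant under the homogeneous ones among these maps.

The only proof of this result that we know is the original one, which is modeled on those of Campbell and Lebanon. It computes the pull-backs through three families of maps. For each of three kinds of entries of the metric, it then derives and solves a recursion in the matrix size and evaluates a pull-back at rational matrices. Positive definiteness is decided by computing all leading principal minors.

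In this paper, we show that these computations can be avoided. The candidate metrics are averages over rows, which makes their invariance evident. At a matrix with enough symmetry, an invariant metric agrees with exactly one candidate. Such an agreement is inherited by every matrix that can be mapped to the symmetric one. Hence, it suffices to map a given matrix and a fixed reference matrix to the same symmetric matrix. Positive definiteness is read off from a sum of squares.

The use of permutation symmetry, rational points and continuity goes back to Chentsov and Campbell. Comparing an unknown invariant tensor with known ones at uniform points is a device used by Schwachh\"ofer, Ay, Jost and L\^e~\cite{SAJL} for tensors on spaces of measures. The sum of squares is the usual decomposition from the analysis of variance. Our contribution is the reduction of the conditional problem to a single comparison at a common refinement, together with the resulting classification on the full cone. The latter corrects the statement in~\cite{MRA}, which cannot be proved word for word: two of its three assertions have counterexamples outside the stochastic matrices.

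Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:MRA} recalls the original statement and gives the counterexamples. In Section~\ref{sec:main}, we prove the characterization and specialize it to the original formula and to conditional polytopes. Section~\ref{sec:conclusions} sums up. The Appendix treats positive definiteness.

\section{Preliminaries}
\label{sec:prelim}

For $k\geq1$ and $m\geq2$, let $\R_+^{k\times m}$ be the cone of $k\times m$ matrices with strictly positive entries. A matrix $M$ in this cone has rows $M_a$, row sums $r_a=\sum_bM_{ab}$ and total sum $|M|=\sum_ar_a$. The equations $r_1=\dots=r_k=1$ define the open conditional polytope $(\Delta_{m-1}^k)^\circ$. We identify a tangent vector $u=\sum_{a,b}u_{ab}\partial_{ab}$ with the real matrix $(u_{ab})$. By a \emph{tensor} we mean a continuous field of symmetric bilinear forms. In particular, every Riemannian metric is a tensor.

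\begin{definition}[{\cite[Definition~10]{MRA}}]
A \emph{conditional embedding} $f\colon\R_+^{k\times m}\to\R_+^{l\times n}$ is a linear map that acts in two stages.
\begin{itemize}
\item \emph{Splitting.} The row $M_a$ is replaced by $M_aQ^{(a)}$, where $Q^{(a)}$ is an $m\times n$ row-stochastic matrix with exactly one non-zero entry in each column. That is, each entry is cut into one or more pieces in fixed positive proportions, and the pieces are arranged in some order, which may depend on the row.
\item \emph{Copying.} Each resulting row is listed one or more times, giving $l$ rows in some order.
\end{itemize}
The embedding is \emph{homogeneous} if each row is listed exactly $l/k$ times.
\end{definition}

Permutations of the rows, and permutations of the entries within a single row, are homogeneous conditional embeddings. Consider a family $g=(g^{(k,m)})_{k\geq1,m\geq2}$ of tensors on the cones $\R_+^{k\times m}$. We omit the superscript, since the base point determines it. The family is \emph{invariant} if every homogeneous conditional embedding $f$ satisfies:
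\begin{equation}
\label{eq:invariance}
g_M(u,v)=g_{f(M)}(f(u),f(v)),\quad\text{for all $M$, $u$, $v$}.
\end{equation}
For metrics, this says that all these maps are isometries.

\begin{definition}
The \emph{profile} of $M\in\R_+^{k\times m}$ is the distribution of its row sums, $\mu(t)=\frac1k\#\{a\colon r_a=t\}$. The set of positive matrices, of all sizes, with profile $\mu$ is denoted by $\Ccal_\mu$.
\end{definition}

Homogeneous conditional embeddings preserve the profile. The positive stochastic matrices form a single class $\Ccal_\mu$, with $\mu$ the point mass at~$1$.

\section{The Result of Mont\'ufar, Rauh and Ay}
\label{sec:MRA}

Theorem~11 of~\cite{MRA} concerns the following tensors, with constants $A,B,C\in\R$:
\begin{equation}
\label{eq:MRA}
g_M(\partial_{ab},\partial_{cd})=\frac{A}{k^2}+\delta_{ac}\left(\frac{B}{k}+\delta_{bd}\frac{|M|}{M_{ab}}\frac{C}{k^2}\right),\quad M\in\R_+^{k\times m}.
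\end{equation}
It makes three assertions. First, every invariant family of metrics has this form. Second, the families of this form are invariant. Third, they are positive definite for all $k$ and $m$ exactly when $C$, $B+C$ and $A+B+C$ are positive. The first and the third assertion need a correction.

\begin{remark}
\label{rem:first}
The two families of metrics
\begin{equation}
\label{eq:counter}
\frac1k\sum_{a,b}\frac{u_{ab}v_{ab}}{M_{ab}}\qquad\text{and}\qquad\frac1k\sum_{a,b}r_a\frac{u_{ab}v_{ab}}{M_{ab}}
\end{equation}
are invariant, as we will see in Section~\ref{sec:cone}. The first is halved when $M$ is doubled, whereas~\eqref{eq:MRA} does not change. The second is not of the form~\eqref{eq:MRA} at any matrix with unequal row sums: its off-diagonal entries force $A=B=0$, and then its diagonal entries force $r_a=C|M|/k$ for all~$a$. The proof in~\cite{MRA} misses these metrics because it treats only matrices with equal row sums and does not keep track of their common value.
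\end{remark}

\begin{remark}
\label{rem:third}
Let $k\geq2$ and $r_1=|M|/2$. Let $u$ have first row $M_1/r_1$ and all other rows zero. Then~\eqref{eq:MRA} gives:
\begin{equation}
\label{eq:negative}
k^2g_M(u,u)=A+kB+2C.
\end{equation}
This is negative for $(A,B,C)=(0,-1,2)$ and $k=5$, although $C$, $B+C$ and $A+B+C$ are positive.
\end{remark}

\section{Invariant Metrics via Common Refinements}
\label{sec:main}

In Campbell's theorem, the coefficients are functions of the total mass, because his maps preserve it. In the same way, we have to let the coefficients depend on the profile and on the row sums.

\subsection{Positive Matrices}
\label{sec:cone}

Fix a profile $\mu$, and let $T\subset\R_+$ be its finite support. A \emph{triple} $\theta=(\alpha,\beta,\gamma)$ for $\mu$ consists of a symmetric function $\alpha\colon T\times T\to\R$ and two functions $\beta,\gamma\colon T\to\R$. For stochastic matrices, $T=\{1\}$, and a triple is just three numbers. At a matrix $M\in\Ccal_\mu$ with $k$ rows, define:
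\begin{equation}
\label{eq:model}
g^\theta_M(\partial_{ab},\partial_{cd})=\frac{\alpha(r_a,r_c)}{k^2}+\delta_{ac}\left(\frac{\beta(r_a)}{k}+\delta_{bd}\frac{r_a}{M_{ab}}\frac{\gamma(r_a)}{k}\right).
\end{equation}
For example, the metrics~\eqref{eq:counter} have $\alpha=\beta=0$, with $\gamma(t)=1/t$ and $\gamma(t)=1$, respectively. In terms of $x_a=\sum_bu_{ab}$ and $I_a=r_a\sum_bu_{ab}^2/M_{ab}$, the quadratic form is:
\begin{equation}
\label{eq:average}
g^\theta_M(u,u)=\frac1{k^2}\sum_{a,c}\alpha(r_a,r_c)\,x_ax_c+\frac1k\sum_a\big(\beta(r_a)\,x_a^2+\gamma(r_a)\,I_a\big).
\end{equation}

\begin{theorem}
\label{thm:main}
\mbox{}
\begin{itemize}
\item Let $g$ be an invariant family of tensors on the cones $\R_+^{k\times m}$. Then, for each profile $\mu$, there is a unique triple $\theta$ such that $g_M=g_M^\theta$ for all $M\in\Ccal_\mu$.
\item Conversely, for every triple $\theta$, the forms $g^\theta$ on $\Ccal_\mu$ satisfy the invariance condition~\eqref{eq:invariance}.
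\item Moreover, $g^\theta$ is positive definite throughout $\Ccal_\mu$ if and only if $\gamma>0$, $\beta+\gamma>0$ and the matrix
\begin{equation}
\label{eq:H}
H(s,t)=\alpha(s,t)+\delta_{st}\frac{\beta(t)+\gamma(t)}{\mu(t)},\quad s,t\in T,
\end{equation}
is positive definite.
\end{itemize}
\end{theorem}

\begin{proof}
We start with the second statement. Splitting replaces a pair $(M_{ab},u_{ab})$ by pairs $(q_jM_{ab},q_ju_{ab})$ with $\sum_jq_j=1$, so it preserves $r_a$, $x_a$ and $I_a$. Listing all rows equally often preserves averages over rows and over pairs of rows. Thus, both stages preserve~\eqref{eq:average}, and polarization gives~\eqref{eq:invariance}.

For the first statement, call $V\in\Ccal_\mu$ \emph{flat} if each of its rows is constant and occurs at least twice.

\smallskip
\noindent\textit{Step 1: At a flat matrix $V$, exactly one triple $\theta$ satisfies $g_V=g_V^\theta$.}
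Permutations within a row and permutations of equal rows fix $V$, so they preserve~$g_V$. Therefore, within each of the three cases
\[
a\neq c;\qquad a=c,\ b\neq d;\qquad a=c,\ b=d,
\]
the entry $g_V(\partial_{ab},\partial_{cd})$ depends only on $(r_a,r_c)$. Solving~\eqref{eq:model} in these cases, in this order, gives $\alpha$, then $\beta$, then~$\gamma$. All their values are determined, because each row occurs at least twice and has at least two entries.

\smallskip
\noindent\textit{Step 2: One triple serves the whole class.}
Fix a flat matrix $U\in\Ccal_\mu$ with two columns and, say, $k_0$ rows, and let $\theta$ be its triple. Consider a $k\times m$ matrix $M\in\Ccal_\mu$ whose ratios $M_{ab}/r_a$ are rational, with a common denominator~$2n$. Let $V$ be a $kk_0\times2n$ matrix that contains the constant row with sum $t$ exactly $kk_0\mu(t)$ times, for each $t\in T$. Then $V$ is flat, and there are homogeneous conditional embeddings with:
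\begin{equation}
\label{eq:refinement}
U\longmapsto V,\qquad M\longmapsto V.
\end{equation}
The first cuts each entry of $U$ into $n$ equal pieces and lists each row $k$ times. The second cuts $M_{ab}$ into $2nM_{ab}/r_a$ equal pieces and lists each row $k_0$ times.

Let $\theta'$ be the triple of~$V$. Both $g$ and $g^{\theta'}$ are invariant, and they agree at~$V$. By~\eqref{eq:refinement}, they agree at $U$ and at~$M$. Agreement at $U$ means that $\theta'=\theta$, and so $g_M=g_M^\theta$.

Among the $k\times m$ matrices with prescribed row sums, those with rational ratios $M_{ab}/r_a$ are dense, and both $g_M$ and $g_M^\theta$ are continuous in~$M$. Hence, $g=g^\theta$ on all of~$\Ccal_\mu$. Uniqueness follows from Step~1.

\smallskip
The third statement follows by completing squares in~\eqref{eq:average}; see the Appendix.
\end{proof}

\subsection{Equal Row Sums and Conditional Polytopes}

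We now return to Equation~\eqref{eq:MRA}. The next statement is the theorem of Mont\'ufar, Rauh and Ay, with the corrections required by Remarks~\ref{rem:first} and~\ref{rem:third}.

\begin{corollary}
\label{cor:MRA}
\mbox{}
\begin{itemize}
\item Let $g$ be an invariant family of tensors, and let $r>0$. Then there are constants $A,B,C$, independent of $k$ and $m$, such that~\eqref{eq:MRA} holds at every positive matrix whose rows all sum to~$r$.
\item Conversely, for any constants $A,B,C$, the family~\eqref{eq:MRA} is invariant on the full cones.
\item Moreover, the family~\eqref{eq:MRA} is positive definite at all matrices with equal row sums if and only if $C>0$, $B+C>0$ and $A+B+C>0$. It is positive definite at all positive matrices if and only if, in addition, $B\geq0$.
\end{itemize}
\end{corollary}

\begin{proof}
On $\Ccal_\mu$, the number $|M|/k$ equals the mean $\bar\mu$ of~$\mu$. Thus, \eqref{eq:MRA} is the case $\alpha=A$, $\beta=B$, $\gamma(t)=C\bar\mu/t$ of~\eqref{eq:model}, and it is invariant. If $\mu$ is the point mass at $r$, then every triple is of this kind, with $\gamma=C$ and $H=A+B+C$. So Theorem~\ref{thm:main} gives all claims except the last sentence, which is checked in the Appendix.
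\end{proof}

The constants can be given explicitly. With $U$ the $2\times2$ matrix whose entries are all $r/2$, Step~1 yields:
\begin{equation}
\begin{aligned}
A&=4\,g_U(\partial_{11},\partial_{21}),\\
B&=2\,g_U(\partial_{11},\partial_{12}-\partial_{21}),\\
C&=g_U(\partial_{11},\partial_{11}-\partial_{12}).
\end{aligned}
\end{equation}
In particular, they are smooth functions of $r$ when $g$ is smooth.

Since Theorem~\ref{thm:main} allows degenerate tensors, it also applies to metrics that are given only on the polytopes. The extension used below is a variant of the one in~\cite[Remark~4]{MRA}.

\begin{corollary}
\label{cor:polytopes}
\mbox{}
\begin{itemize}
\item A family of metrics on the polytopes $(\Delta_{m-1}^k)^\circ$ is invariant if and only if there is a constant $C>0$ with:
\begin{equation}
\label{eq:polytope}
g_K(u,v)=\frac Ck\sum_{a,b}\frac{u_{ab}v_{ab}}{K_{ab}}.
\end{equation}
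\item No family of metrics, on the polytopes or on the cones, makes all conditional embeddings isometries.
\end{itemize}
\end{corollary}

\begin{proof}
The normalization $\pi(M)_{ab}=M_{ab}/r_a$ commutes with conditional embeddings and is the identity on the polytopes. If $g$ is invariant, then $\pi^*g$ is therefore an invariant family of tensors on the cones that restricts to~$g$. Apply Corollary~\ref{cor:MRA} with $r=1$. Tangent vectors of the polytopes have zero row sums, so~\eqref{eq:MRA} reduces to~\eqref{eq:polytope}. The converse follows from the same corollary.

For the second statement, we may restrict to the polytopes, where~\eqref{eq:polytope} must hold. Take $k=2$ and a non-zero tangent vector supported in the first row. Listing the first row once and the second row twice multiplies its squared length by~$2/3$.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

An invariant family is determined on each class $\Ccal_\mu$ by its value at one matrix. For stochastic matrices, this can be the uniform $2\times2$ matrix, where symmetry leaves three free entries. These account for the three constants of Mont\'ufar, Rauh and Ay. On the full cone there is more freedom, because no homogeneous conditional embedding connects different profiles or exchanges rows with different sums.

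The correction does not affect the conclusions that~\cite{MRA} draws about conditional polytopes. The first part of Corollary~\ref{cor:polytopes} is the form of the result needed for the characterization of weighted product metrics in~\cite[Theorem~17]{MRA}, and the second part is~\cite[Theorem~12]{MRA}.

\appendix
\section*{Appendix: Positive Definiteness by Sums of Squares}
\setcounter{equation}{0}
\renewcommand\theequation{A\arabic{equation}}

\begin{proof}[Proof of the third statement of Theorem~\ref{thm:main}]
Let $y_t$ be the mean of $x_a$ over the rows with $r_a=t$. Then $\frac1k\sum_{a\colon r_a=t}x_a^2=\frac1k\sum_{a\colon r_a=t}(x_a-y_t)^2+\mu(t)y_t^2$, and~\eqref{eq:average} becomes:
\begin{multline}
\label{eq:squares}
g^\theta_M(u,u)=\frac1k\sum_a\gamma(r_a)\,(I_a-x_a^2)+\frac1k\sum_a(\beta+\gamma)(r_a)\,(x_a-y_{r_a})^2\\
+\sum_{s,t\in T}H(s,t)\,\mu(s)y_s\,\mu(t)y_t.
\end{multline}
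By the Cauchy--Schwarz inequality, $I_a\geq x_a^2$. Under the stated conditions, the three sums are thus non-negative. If they all vanish, then we obtain in turn $y_t=0$, $x_a=0$ and $I_a=0$ for all $t$ and $a$, so $u=0$.

For necessity, evaluate~\eqref{eq:squares} at the flat two-column matrix~$U$. The vector $\partial_{a1}-\partial_{a2}$ leaves only the first sum and gives $\gamma(r_a)>0$. The vector $\partial_{a1}+\partial_{a2}-\partial_{c1}-\partial_{c2}$, with $c\neq a$ and $r_c=r_a$, leaves only the second and gives $(\beta+\gamma)(r_a)>0$. The vectors $u_{ab}=y_{r_a}/2$, with arbitrary $y\in\R^T$, leave only the third and show that $H$ is positive definite.
\end{proof}

\begin{proof}[Proof of the last sentence of Corollary~\ref{cor:MRA}]
Letting $k\to\infty$ in~\eqref{eq:negative} shows that $B\geq0$ is necessary. Suppose now that $C>0$, $B\geq0$ and $A+B+C>0$. With $S=\sum_ax_a$, Equation~\eqref{eq:MRA} gives:
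\begin{equation}
k^2g_M(u,u)=(A+B+C)\,S^2+B\Big(k\sum_ax_a^2-S^2\Big)+C\Big(|M|\sum_{a,b}\frac{u_{ab}^2}{M_{ab}}-S^2\Big).
\end{equation}
All three terms are non-negative, by the Cauchy--Schwarz inequality. The first is positive if $S\neq0$, and the last is positive if $S=0$ and $u\neq0$.
\end{proof}

\end{document}
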